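# Prior Barriers Are Universal: Arbitrary Fine-Tuning Algorithms under Long-Tail Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised fine-tuning (SFT) learns some concepts from a few instructions and others only from very many. Wang et al. (2026) explain this head–tail gap by *prior barriers*, assuming that SFT is a Bayesian update of a fixed prior. We prove that this assumption loses only constant factors. For an arbitrary algorithm, define the *demand* of a concept as the number of i.i.d. instructions after which the algorithm has learned it to a given resolution and does not lose it again. We show that one prior, independent of the budget, meets the demands of all concepts simultaneously, up to absolute constants in sample size and resolution. The converse also holds, so priors characterize the head–tail trade-offs available to all algorithms. The theorem needs no bound on entropy or likelihood ratios and no regularity of the demands, and it allows infinitely many concepts. If the algorithm is only accurate at each budget separately, a demand $m$ becomes $O(m\log\log m)$, which is optimal. For countable concept classes we give the prior explicitly.

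## 1 Introduction

Supervised fine-tuning does not treat all concepts alike. A pretrained model may acquire a common skill from a few instructions and need a great many for a rare one. Wang et al. (2026) attribute this to the prior barrier, the log prior odds by which the model prefers a competitor to the target. They represent SFT by Bayes' rule and derive a sufficient number of instructions, in which the barrier is divided by the evidence per instruction. They then use estimated barriers to allocate a data budget.

Gradient descent is not Bayes' rule, however, and a general algorithm appears to have much more freedom than a prior. It can favor one concept at a small budget and another at a larger one. A prior must encode all such preferences before the budget is known. Each preference forces a ratio between prior masses, and these ratios multiply along chains. A concept at the end of a long chain might receive too little mass to be learned on time. It is therefore conceivable that some algorithms achieve trade-offs that no system of barriers can describe.

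This leaves two questions. **C1. Universality.** Can prior barriers reproduce the instruction demands of every algorithm? **C2. Construction.** Given an algorithm, which barriers reproduce it?

For **C1**, the answer is yes. Theorem 1 shows that posteriors have the same achievable demands, up to absolute constants, as algorithms that learn a concept and keep it. The posterior is the ordinary one, with a proper prior and the true likelihood. The guarantee holds at every concept, however far into the tail. Theorem 2 covers algorithms that may lose a concept again, for which the worst-case price is exactly an iterated logarithm.

For **C2**, we weight each concept by the exponential of the expected amount by which the algorithm changes its mind while learning it. This amount can be arbitrarily large, yet the data determine it to within an additive constant. That fact controls the chains above, and a fixed-point argument then yields the prior. For countable classes, Theorem 3 gives a formula: a concept receives prior mass in proportion to the mass of the concepts mistaken for it.

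## 2 Preliminary

This section fixes the model, the two kinds of learner, and the comparison between them.

**Notations.** Each concept $\theta\in\Theta$ specifies a law for an instruction $Z=(x,y)$, with density $p_\theta$. The main example is $P_X(dx)P_\theta(dy\mid x)$ for a fixed input distribution $P_X$. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ when $Z_1,Z_2,\dots$ are i.i.d. from $p_\theta$. The likelihood is $L_n(\theta)=\prod_{i\le n}p_\theta(Z_i)$, and the evidence per instruction is $K(\theta^\star,\theta)=\mathrm{KL}(p_{\theta^\star}\Vert p_\theta)$.

Errors are measured by a pseudometric $d$, which need not be comparable to $K$. In the *discrete case*, $\Theta$ is countable, $d(\theta,\theta')=\mathbf 1\{\theta\ne\theta'\}$, and all resolutions below $1$ mean exact identification. We then omit the resolution from the notation. The letters $C,c$ denote positive absolute constants.

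**Supervised fine-tuning.** An *algorithm* $A$ is any sequence of measurable outputs $A_n\in\Theta$, computed from $Z_1,\dots,Z_n$ and a random seed. It may use any pretrained weights and any optimizer. The Bayesian model instead starts from a probability measure $\pi$ on $\Theta$ and forms

$$q_n^\pi(d\theta)=\frac{L_n(\theta)\,\pi(d\theta)}{\int L_n\,d\pi}.$$

An undefined posterior is counted as entirely wrong.

**Problem definition.** Given $A$, we seek one prior whose posterior learns every concept from about as few instructions as $A$ needs for that concept.

## 3 Theoretical Analysis

We first define the demands being compared. We then state the equivalence, its consequences for barriers, and its extension to weaker guarantees.

**Definition 1 (Algorithmic demand).** The *anytime demand* and the *fixed-budget demand* of $\theta$ at resolution $r$ are

$$m_A(\theta,r)=\inf\{m\ge1:\ \mathbb P_\theta(\exists n\ge m:\ d(A_n,\theta)>r)\le 1/3\},$$

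$$m_A^\circ(\theta,r)=\inf\{m\ge1:\ \sup_{n\ge m}\mathbb P_\theta(d(A_n,\theta)>r)\le 1/3\}.$$

**Definition 2 (Posterior demand).** For $\delta\in(0,1)$,

$$n_\pi(\theta,r,\delta)=\inf\Big\{m\ge1:\ \mathbb E_\theta\sup_{n\ge m}q_n^\pi\big(d(\cdot,\theta)>r\big)\le\delta\Big\}.$$

Here $\inf\varnothing=\infty$. Head concepts have small demand and tail concepts have large demand. We assume nothing about how demand varies with $\theta$.

**Theorem 1 (Universality of Prior Barriers).** *Fix $r>0$ and $\delta\in(0,1)$, and let the assumptions of Appendix A.1 hold with $R=400r$.*

*(a) For every algorithm $A$ there is a prior $\pi$ such that*

$$n_\pi(\theta,400r,\delta)\le C\log(2/\delta)\,m_A(\theta,r)\qquad\text{for every }\theta\in\Theta.$$

*(b) For every prior $\pi$ there is an algorithm $A$ such that $m_A(\theta,3r)\le n_\pi(\theta,r,1/6)$ for every $\theta\in\Theta$.*

*Proof.* See Appendix A.4.

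The constant does not depend on the algorithm, the model, its dimension, or the spread of the demands. In the discrete case the assumptions hold automatically and nothing is lost in resolution.

Wang et al. show that evidence in excess of the barrier suffices for a Bayesian learner. The next result makes barriers an obstacle for all learners.

**Corollary 1 (Head–Tail Gap for Every Algorithm).** *Consider the discrete case.*

*(a) If $A$ has finite anytime demands, there is a prior $\pi$ of full support such that, for all $\theta^\star$ and $\theta$,*

$$\log\frac{\pi(\theta)}{\pi(\theta^\star)}\le C\,m_A(\theta^\star)\,K(\theta^\star,\theta).$$

*(b) For every finitely supported prior $\pi$ and every algorithm $A$, some $\theta$ in the support of $\pi$ satisfies $n_\pi(\theta,\delta)\le C\log(2/\delta)\,m_A(\theta)$.*

*Proof.* See Appendix A.5.

By (a), every algorithm pays for the barriers of some proper prior. In an infinite class, only finitely many concepts can have barriers below any given level, so a tail is unavoidable. By (b), no change of optimizer can speed up all the concepts supported by a finite prior by more than a constant factor.

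An algorithm may be accurate at each large budget and still make an occasional error as the budget grows. The next theorem gives the cost of matching it.

**Theorem 2 (Fixed-Budget Algorithms).**

*(a) Let the assumptions of Appendix A.1 hold with $R=1200r$. For every $A$ and $\delta$ there is a prior such that, for every $\theta$ and with $m=m_A^\circ(\theta,r)$,*

$$n_\pi(\theta,1200r,\delta)\le C\log(2/\delta)\,m\log\log(m+16).$$

*(b) There are a discrete model and an algorithm with finite fixed-budget demands that have the following property. Every prior with $n_\pi(\theta,1/8)<\infty$ for all $\theta$ satisfies $n_\pi(\theta,1/8)\ge c\,m\log\log(m+16)$ along a sequence of concepts with $m=m_A^\circ(\theta)\to\infty$.*

*Proof.* See Appendix A.6.

## 4 Method

The prior is built in two modules. M1 measures the algorithm's changes of mind and turns them into a certificate for each concept. M2 distributes prior mass so that the posterior respects these certificates.

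Fix $A,r,\delta$. Let $\Theta_A=\{\theta:m_A(\theta,r)<\infty\}$, which we may assume is nonempty. Set

$$R=400r,\quad \bar d=\min\{d/R,1\},\quad \kappa=\tfrac1{16},\quad \gamma=\tfrac\delta{18},\quad \lambda=16\log\tfrac1\gamma,\quad M=\lceil2^{14}\lambda\rceil .$$

Thus $e^{-\kappa\lambda}=\gamma$. For levels $k\ge0$ and concepts $\theta\in\Theta_A$, put

$$N_k=720\cdot4^k,\qquad n_k=2MN_k,\qquad k(\theta)=\lceil\log_4m_A(\theta,r)\rceil .$$

The deadline for $\theta$ will be $n_{k(\theta)}$, which is at most $C\log(2/\delta)\,m_A(\theta,r)$.

### 4.1 M1: Mind-Change Estimation

**Voting.** Enumerate a countable dense subset of $\Theta$. For a probability measure $Q$, let $\mathrm{Maj}(Q)$ be the first listed point whose closed $2r$-ball has $Q$-mass above $1/2$. If there is none, use the first listed point. Two sets of mass above $1/2$ intersect, so

$$Q\big(d(\cdot,\theta)\le r\big)>1/2\quad\Longrightarrow\quad d(\mathrm{Maj}(Q),\theta)\le3r. \tag{1}$$

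Given $Z_1,\dots,Z_{N_k}$, let $Q_k$ be the law of $A_{4^k}$ when run with a fresh seed on a uniformly random ordered subsample of size $4^k$, drawn without replacement. Set $c_k=\mathrm{Maj}(Q_k)$.

**Lazy updates.** Let $s_0=c_0$. For $k\ge1$, keep $s_k=s_{k-1}$ if $d(c_k,s_{k-1})\le6r$, and otherwise set $s_k=c_k$. The size of the change is $\ell_k=\bar d(s_k,s_{k-1})\in[0,1]$, a function of the first $N_k$ instructions. Define

$$V_k(\theta)=\sum_{j=1}^k\mathbb E_\theta\ell_j,\qquad V(\theta)=\lim_kV_k(\theta),\qquad w(\theta)=e^{\lambda V(\theta)}\ge1 .$$

**Lemma 1 (Few Late Changes).** *For every $\theta\in\Theta_A$:*

1. *$\sum_{k\ge k(\theta)}\mathbb P_\theta(d(c_k,\theta)>3r)\le0.01$.*
2. *At $k=k(\theta)$, both $V(\theta)-V_k(\theta)$ and $\mathbb E_\theta\bar d(s_k,\theta)$ are at most $\kappa$. In particular, $w(\theta)<\infty$.*
3. *Almost surely under $\mathbb P_\theta$, $\bar d(s_k,\theta)\le\kappa+\sum_{j>k}\ell_j$ for all $k\ge0$.*

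*Proof.* See Appendix A.2.

**Certificates.** We form two statistics from the first $n_k$ instructions.

For each $1\le j\le k$, average $\ell_j$ over $M2^{k-j}$ blocks of length $N_j$, and let $\hat V_k$ be the sum of these averages. For a given $k$ we take all blocks disjoint. This is possible because $\sum_{j\le k}M2^{k-j}N_j\le n_k$. Earlier levels use more blocks, so the total estimation error stays bounded as $k$ grows.

Separately, split the instruction sequence into $M$ interleaved streams. Let $s_k^{(\alpha)}$ and $\ell_k^{(\alpha)}$ be the lazy outputs and changes on stream $\alpha$, and put $\hat e_k(\theta)=M^{-1}\sum_\alpha\bar d(s_k^{(\alpha)},\theta)$.

The *certificate* of $\theta\in\Theta_A$ is the event

$$G_\theta=\big\{\hat V_k\ge V_k(\theta)-\kappa,\ \ \hat e_k(\theta)\le2\kappa\big\},\qquad k=k(\theta).$$

It says that the streams have arrived near $\theta$, after about as much change as $\theta$ would cause, or more.

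### 4.2 M2: Prior Mass Allocation

The loss of $\theta$ after its deadline is

$$\mathcal R_\pi(\theta)=\mathbb E_\theta\sup_{n\ge n_{k(\theta)}}q_n^\pi\big(d(\cdot,\theta)>R\big).$$

Rescaling $\pi$ does not affect the posterior, so we also allow finite measures.

Suppose that data from a distant concept $\theta'$ satisfy the certificate of $\theta$. The streams must still travel to $\theta'$. Either $V(\theta')$ exceeds $V(\theta)$ by a constant, or the data are atypical for $\theta'$. This gives the central inequality.

**Lemma 2 (Weighted Loss).** *Every countably supported measure $\pi$ on $\Theta_A$ with $0<\int w\,d\pi<\infty$ satisfies*

$$\int w(\theta)\,\mathcal R_\pi(\theta)\,\pi(d\theta)\le\frac\delta2\int w\,d\pi .$$

*Proof.* See Appendix A.3.

Thus every such prior serves some concept in its own support on time. Appendix A.4 uses a fixed-point theorem to obtain one prior that serves all concepts. In the discrete case, a linear equation suffices.

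**Theorem 3 (Explicit Prior).** *In the discrete case, define a matrix on $\Theta_A$ by*

$$H(\theta,\theta')=\gamma^{-2}\,\mathbb P_\theta(G_{\theta'})\quad(\theta\ne\theta'),\qquad H(\theta,\theta)=0 .$$

*Let $\mu$ be any strictly positive row vector with $\sum_\theta\mu(\theta)w(\theta)<\infty$. Then*

$$\pi=\mu+\mu H+\mu H^2+\cdots$$

*has finite mass, and its normalization satisfies Theorem 1(a).*

*Proof.* See Appendix A.7.

Since $\pi=\mu+\pi H$, a concept that is often mistaken for another faces a positive barrier against it. The matrix depends on the algorithm only through its input–output behavior.

## 5 Ablation Study

Our ablations are counterexamples, and no experiments are involved. Theorem 2(b) already shows that Theorem 1 fails for fixed-budget demands. Two other features of the theorem are also necessary.

**Proposition 1 (Confidence).** *There are a two-concept model and an algorithm with $m_A\equiv1$ such that every prior has a concept with $n_\pi(\theta,\delta)\ge\log_2(1/\delta)-1$.*

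**Proposition 2 (Resolution).** *For every integer $n\ge1$ and every $\Lambda\ge1$, there are a finite model of diameter $1$ and an algorithm with the following property. For every prior, some $\theta$ and some $r\ge(2\Lambda)^{-n-1}$ satisfy*

$$m_A(\theta,r)=1\qquad\text{and}\qquad n_\pi(\theta,\Lambda r,1/25)>n .$$

*Proof of both.* See Appendix A.8.

The factor $\log(2/\delta)$ is therefore optimal. The prior must also be allowed to depend on the resolution. A prior required to serve all resolutions down to $r$ can lose a factor of order $\log(1/r)$.

## 6 Related Work

Xie et al. (2022) model in-context learning as Bayesian inference over latent concepts. Wang et al. (2026) take such a view of SFT and introduce the prior barrier and the head–tail question studied here. Their bound concerns one target and one given prior, and it uses bounded likelihood ratios and covering numbers.

The classical justification for Bayesian rules is the complete class theorem of Wald (1950). Applied at a fixed sample size, it yields a Bayes decision rule whose prior may change with that size. Doob (1949) transfers consistency from an estimator to the posterior, and Ritov et al. (2014) transfer rates, in both cases outside a set of prior probability zero. Schwartz (1965) and Ghosal et al. (2000) obtain guarantees at specified parameters from testing and prior-mass conditions. Closest in aim, Hoffmann et al. (2015) ask for a generic prior that attains parameter-dependent rates. Their construction depends on the sample size and requires structural conditions on the model. We know of no published result matching arbitrary concept-dependent sample complexities with one prior.

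Ville (1939) and Robbins (1970) derive time-uniform guarantees from martingales and likelihood mixtures, which corresponds to the easy direction, Theorem 1(b). Ramdas et al. (2020) show that admissible anytime-valid inference rests on nonnegative martingales. Those martingales need not come from a prior on the model. The example in Theorem 2(b) is an instance of the iterated-logarithm phenomenon of Farrell (1964). Our contribution there is the upper bound for all models under consideration.

Several tools are borrowed. Counting mind changes comes from inductive inference (Gold, 1967; Barzdin and Freivalds, 1972). Voting in a metric space is standard (Hsu and Sabato, 2016). Lemma 1 uses the second-moment argument of Chung and Erdős (1952) and a correlation bound of the kind in Dembo et al. (2001). The passage from finite to infinite families follows Fan (1961). The linear equation in Theorem 3 resembles the stationary distributions used by Blum and Mansour (2007) and by Griffiths and Kalish (2007).

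## 7 Conclusion

At a fixed resolution and confidence, prior barriers account for every head–tail trade-off that an anytime algorithm can achieve, up to absolute constants. For fixed-budget algorithms, the worst-case loss is an iterated logarithm. In this sense, the Bayesian model of SFT is without loss of generality.

The result concerns i.i.d. instructions. The prior depends on the algorithm, the model including its input distribution, the resolution and the confidence. It need not equal the concept frequencies of the pretraining corpus. We have not optimized the constants and make no claim of computational efficiency.

## A Details of Theoretical Analysis

### A.1 Assumptions

**Assumption 1.** The space $\Theta$ is separable and metrizable, and $d$ is continuous. The densities $p_\theta$ are taken with respect to a common $\sigma$-finite measure, and $\theta\mapsto p_\theta(z)$ is finite and continuous for every $z$.

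**Assumption 2.** Every closed ball $\{\theta':d(\theta',\theta)\le R\}$ is compact.

These conditions cover continuous models on compact spaces and on closed subsets of Euclidean space with the usual distance. They also cover every countable model with the discrete metric and $R<1$. Densities may vanish.

We use three standard results.

- **Hoeffding (1963).** A sum of independent variables with ranges of lengths $a_i$ exceeds its mean by at least $x>0$ with probability at most $\exp(-2x^2/\sum a_i^2)$. The lower tail obeys the same bound.
- **Ville (1939).** A nonnegative supermartingale with initial mean $a$ ever exceeds $x>0$ with probability at most $a/x$.
- **Knaster, Kuratowski and Mazurkiewicz (1929).** Let $C_i$ be closed subsets of a finite-dimensional probability simplex, one for each coordinate. If every point $x$ lies in some $C_i$ with $x_i>0$, then the $C_i$ have a common point.

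### A.2 Proof of Lemma 1

All probabilities are under $\mathbb P_\theta$.

*Part 1.* Let $E_k=\{Q_k(d(\cdot,\theta)>r)\ge1/2\}$. This event is symmetric in the first $N_k$ instructions. By (1), it contains $\{d(c_k,\theta)>3r\}$.

Run $A$ with independent seeds on $720$ interleaved streams. Let $T_k$ be the fraction of runs whose output at size $4^k$ is farther than $r$ from $\theta$, and let $F_k=E_k\cap\{T_k\ge5/12\}$. By exchangeability,

$$\tfrac12\mathbb P(E_k)\le\mathbb E\big[\mathbf 1_{E_k}Q_k(d(\cdot,\theta)>r)\big]=\mathbb E[\mathbf 1_{E_k}T_k]\le\tfrac5{12}\mathbb P(E_k)+\tfrac7{12}\mathbb P(F_k).$$

Hence $\mathbb P(F_k)\ge\mathbb P(E_k)/7$. If $F_k$ occurs for some $k\ge k(\theta)$, then at least $5/12$ of the runs err at some size $n\ge m_A(\theta,r)$. Each run does so with probability at most $1/3$. Hoeffding's inequality gives

$$\mathbb P\Big(\bigcup_{k\ge k(\theta)}F_k\Big)\le e^{-10}.$$

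For $j\le k$, evaluate $\mathbf 1_{E_j}$ on each of the first $4^{k-j}$ blocks of length $N_j$ and average. By symmetry, this average has the same covariance with $\mathbf 1_{E_k}$ as $\mathbf 1_{E_j}$ does. Its variance is at most $4^{j-k}\mathbb P(E_j)$, so

$$\mathrm{Cov}(\mathbf 1_{E_j},\mathbf 1_{E_k})\le2^{j-k}\sqrt{\mathbb P(E_j)\mathbb P(E_k)}\le2^{j-k}\,\frac{\mathbb P(E_j)+\mathbb P(E_k)}2 .$$

Take any finite set of levels $k\ge k(\theta)$, and let $S$ be the sum of $\mathbb P(E_k)$ over it. Then $\mathbb E(\sum\mathbf 1_{E_k})^2\le S^2+3S$. By Cauchy–Schwarz,

$$(S/7)^2\le\Big(\mathbb E\sum\mathbf 1_{F_k}\Big)^2\le e^{-10}(S^2+3S).$$

This gives $S\le0.01$.

*Part 2.* Call level $j$ *wrong* if $d(c_j,\theta)>3r$, and let $k=k(\theta)$. Note that $d(s_j,c_j)\le6r$ always.

The first move after level $k$ goes from $s_k$ to some $c_j$. Its length is at most $12r$ unless $k$ or $j$ is wrong. Every later move joins two points $c_i,c_j$ more than $6r$ apart, so $i$ or $j$ is wrong. Each wrong level is charged at most twice. Therefore

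$$\sum_{j>k}\ell_j\le\tfrac{12}{400}+2\,\#\{j\ge k:\ j\text{ is wrong}\}.$$

Taking expectations gives $V(\theta)-V_k(\theta)\le0.05\le\kappa$. Also, $\mathbb E\bar d(s_k,\theta)\le9/400+0.01\le\kappa$.

*Part 3.* By Part 1, almost surely only finitely many levels are wrong. Hence $\bar d(s_j,\theta)\le9/400\le\kappa$ for all large $j$, and the triangle inequality finishes the proof. ∎

### A.3 Proof of Lemma 2

Put $t=\kappa^2M$, so that $t\ge64\lambda$ and $\lambda\ge16\log18$. In Steps 1–3 we fix $\theta\in\Theta_A$, work under $\mathbb P_\theta$, and drop $\theta$ from $V,V_k,w$. Write $v_j=\mathbb E\ell_j$ and $\xi_k=\hat V_k-V_k$.

**Step 1: the certificate is likely.** The variable $\xi_k$ is a centered sum of independent terms whose squared ranges total at most $2/M$. The variable $\hat e_k(\theta)$ is an average of $M$ independent terms in $[0,1]$. Hoeffding's inequality and Lemma 1(2) give

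$$\mathbb P_\theta(G_\theta^c)\le e^{-t}+e^{-2t}\le2\gamma. \tag{2}$$

**Step 2: overestimates are summable over all levels.** We claim that

$$\sum_k\mathbb E\big[e^{\lambda\hat V_k}\mathbf 1\{\xi_k>\kappa\}\big]\le\gamma^{10}w. \tag{3}$$

If $X\in[0,1]$ has mean $v$ and $0\le a\le1$, then $\mathbb Ee^{a(X-v)}\le e^{v(e^a-1-a)}\le e^{va^2}$. With $u=\kappa M/4$, this gives

$$\mathbb Ee^{u\xi_k}\le e^{u^2\sigma_k^2},\qquad\sigma_k^2=\sum_{j=1}^k\frac{v_j}{M2^{k-j}}\le\frac2M .$$

We have $u\ge\lambda$ and $u\kappa\ge2$. The function $e^y-1-y$ is nonnegative everywhere and is at least $e^y/2$ for $y\ge2$. Hence, for all real $x$,

$$e^{\lambda x}\mathbf 1\{x>\kappa\}\le2e^{-(u-\lambda)\kappa}(e^{ux}-1-ux).$$

Using $\mathbb E\xi_k=0$ and $e^y-1\le ye^y$, we obtain

$$\mathbb E\big[e^{\lambda\xi_k}\mathbf 1\{\xi_k>\kappa\}\big]\le2u^2\sigma_k^2\,e^{-(u-\lambda)\kappa+2u^2/M}=2u^2\sigma_k^2\,e^{\kappa\lambda-t/8}.$$

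For $l\ge0$ and $x\in[V_{j-1},V_j]$, we have $V_{j+l}\le\min\{x+l+1,V\}$. Thus

$$\sum_{j\ge1}v_je^{\lambda V_{j+l}}\le\int_0^Ve^{\lambda\min\{x+l+1,V\}}dx\le(l+2)w .$$

It follows that

$$\sum_ke^{\lambda V_k}\sigma_k^2\le\frac wM\sum_{l\ge0}(l+2)2^{-l}=\frac{6w}M .$$

The left side of (3) is therefore at most $\frac34te^{\kappa\lambda-t/8}w$. Since $t\le e^{t/16}$ and $t\ge64\lambda$, this is at most $e^{-3\lambda}w\le\gamma^{10}w$.

**Step 3: misleading data look like a concept of smaller weight.** Define

$$Y(\theta)=\sup\{\hat V_k:\ k\ge0,\ \hat e_k(\theta)\ge14\kappa\},$$

with $\sup\varnothing=-\infty$. We claim that

$$\mathbb E_\theta e^{\lambda Y(\theta)}\le3\gamma^{10}w(\theta). \tag{4}$$

Let $k_0$ be the first level with $V-V_{k_0}\le11\kappa$. Put

$$U_\alpha=\sum_{j>k_0}\ell_j^{(\alpha)},\qquad\hat U=\frac1M\sum_\alpha\min\{U_\alpha,1\}.$$

The $U_\alpha$ are i.i.d. with mean at most $11\kappa$, so $\mathbb P(\hat U>12\kappa)\le e^{-2t}$. By Lemma 1(3), almost surely,

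$$\hat U\le12\kappa\quad\Longrightarrow\quad\hat e_k(\theta)\le13\kappa\ \text{ for all }k\ge k_0. \tag{5}$$

Consider a level $k$ that enters $Y(\theta)$ and has $\xi_k\le\kappa$. If $k<k_0$, then $\hat V_k\le V-10\kappa$. If $k\ge k_0$, then $\hat U>12\kappa$ and $\hat V_k\le V+\kappa$. Consequently,

$$e^{\lambda Y(\theta)}\le\gamma^{10}w+\gamma^{-1}w\,\mathbf 1\{\hat U>12\kappa\}+\sum_ke^{\lambda\hat V_k}\mathbf 1\{\xi_k>\kappa\}.$$

Taking expectations and applying (3) proves (4).

**Step 4: averaging over the prior.** Normalize $\pi$. Draw $\vartheta\sim\pi$ and then draw the data from $p_\vartheta$. Write $\mathbb P_\pi$ for the joint law. For each integer $i\ge0$, define the martingale

$$X_n^i=\mathbb P_\pi\big(Y(\vartheta)\ge(i-2)\kappa\mid Z_1,\dots,Z_n\big).$$

Let $\theta$ be an atom of $\pi$, and put $k=k(\theta)$ and $i(\theta)=\lfloor V(\theta)/\kappa\rfloor$. On $G_\theta$, every $\theta'$ with $d(\theta',\theta)>R$ has $\hat e_k(\theta')\ge1-\hat e_k(\theta)\ge14\kappa$. By Lemma 1(2), every such $\theta'$ then satisfies

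$$Y(\theta')\ge\hat V_k\ge V(\theta)-2\kappa\ge(i(\theta)-2)\kappa .$$

The event $G_\theta$ is determined by the first $n_k$ instructions. So for all $n\ge n_k$, almost surely under $\mathbb P_\pi$ and hence under $\mathbb P_\theta$,

$$\mathbf 1_{G_\theta}\,q_n^\pi\big(d(\cdot,\theta)>R\big)\le X_n^{i(\theta)}.$$

Together with (2), this yields

$$\mathcal R_\pi(\theta)\le3\gamma+\mathbb P_\theta\Big(\sup_nX_n^{i(\theta)}>\gamma\Big).$$

Group the atoms by $i(\theta)$, and use $w(\theta)\le\gamma^{-i(\theta)-1}$. Ville's inequality, a geometric sum and (4) give

$$\begin{aligned}
\int w(\theta)\,\mathbb P_\theta\Big(\sup_nX_n^{i(\theta)}>\gamma\Big)\pi(d\theta)
&\le\sum_{i\ge0}\gamma^{-i-2}\,\mathbb P_\pi\big(Y(\vartheta)\ge(i-2)\kappa\big)\\
&\le2\gamma^{-4}\,\mathbb E_\pi e^{\lambda Y(\vartheta)}\le6\gamma^6\int w\,d\pi .
\end{aligned}$$

Finally, $3\gamma+6\gamma^6\le9\gamma=\delta/2$. ∎

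### A.4 Proof of Theorem 1

*(a)* The assumptions make $\Theta$ locally compact and second countable. Let $\mathcal M$ be the set of Borel measures of mass at most $1$, with convergence tested against continuous functions of compact support. This space is compact and metrizable.

For $\theta\in\Theta_A$ and fixed data, put

$$g_n(\pi)=\int_{d(\cdot,\theta)\le R}L_n\,d\pi,\qquad h_n(\pi)=\int_{d(\cdot,\theta)>R}L_n\,d\pi .$$

The first domain is compact and the second is open. Hence $g_n$ is finite and upper semicontinuous on $\mathcal M$, and $h_n$ is lower semicontinuous.

For this argument only, define $\mathcal R_\pi(\theta)$ through the ratio $h_n/(h_n+g_n)$, with value $0$ at $0/0$ and value $1$ when $h_n=\infty$. This does not change $\mathcal R_\pi$ at atoms of $\pi$. The ratio is lower semicontinuous in $\pi$, and so is its supremum over $n$. By Fatou's lemma, each set

$$C_\theta=\{\pi\in\mathcal M:\mathcal R_\pi(\theta)\le\delta\}$$

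is closed.

Choose a measure $\mu$ carried by a countable dense subset of $\Theta_A$, with a positive atom at each of its points and with $\int w\,d\mu=1$. The set $C_0=\{\pi\in\mathcal M:\pi\ge\mu/2\}$ is also closed.

Let $F\subset\Theta_A$ be finite. For $x$ in the simplex indexed by $\{0\}\sqcup F$, set

$$\pi_x=x_0\mu+\sum_{\theta\in F}\frac{x_\theta}{w(\theta)}\,\mathrm{Dirac}_\theta .$$

Since $w\ge1$, this is a continuous map into $\mathcal M$, and $\int w\,d\pi_x=1$. There are two cases.

- If $x_0\ge1/2$, then $\pi_x\in C_0$.
- If $x_0<1/2$, then $\sum_Fx_\theta>1/2$, while Lemma 2 gives $\sum_Fx_\theta\mathcal R_{\pi_x}(\theta)\le\delta/2$. So $\pi_x\in C_\theta$ for some $\theta$ with $x_\theta>0$.

The Knaster–Kuratowski–Mazurkiewicz theorem shows that $C_0$ and the sets $C_\theta$, $\theta\in F$, intersect. By compactness, some $\pi$ belongs to $C_0$ and to every $C_\theta$ with $\theta\in\Theta_A$. It is nonzero, so we may normalize it.

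It remains to check that the posterior is defined. For $\theta\in\Theta_A$, we have $L_n(\theta)>0$ almost surely under $\mathbb P_\theta$. By continuity, $L_n$ is then positive at some atom of $\mu$, so $\int L_n\,d\pi>0$. This integral is a probability density in the data, so it is also finite almost surely. Hence $n_\pi(\theta,R,\delta)\le n_{k(\theta)}$. For $\theta\notin\Theta_A$ there is nothing to prove.

*(b)* Let $A_n=\mathrm{Maj}(q_n^\pi)$, with a fixed output when the posterior is undefined. Suppose $m=n_\pi(\theta,r,1/6)$ is finite. By Markov's inequality, $\sup_{n\ge m}q_n^\pi(d(\cdot,\theta)>r)<1/2$ with probability at least $2/3$. Now apply (1). ∎

### A.5 Proof of Corollary 1

Suppose that $n=n_\pi(\theta^\star,1/8)$ is finite. Then $\pi(\theta^\star)>0$, and we claim that

$$\log\frac{\pi(\theta)}{\pi(\theta^\star)}\le2nK(\theta^\star,\theta). \tag{6}$$

Call the left side $\beta$. We may assume $\beta>0$ and $K(\theta^\star,\theta)<\infty$. Let $W=\log(L_n(\theta^\star)/L_n(\theta))$. Under $\mathbb P_{\theta^\star}$, with probability at least $1/2$, the posterior gives $\theta^\star$ mass at least $3/4$. On that event $W\ge\beta+\log3\ge\beta+1$. Since $\mathbb Ee^{-W}\le1$ and $y-1+e^{-y}\ge0$,

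$$nK(\theta^\star,\theta)=\mathbb EW\ge\mathbb E[W-1+e^{-W}]\ge\beta/2 .$$

Part (a) follows from (6) and Theorem 1(a) with $\delta=1/8$.

Part (b) is immediate if a supported concept has $m_A(\theta)=\infty$. Otherwise, Lemma 2 gives a supported concept with $\mathcal R_\pi(\theta)\le\delta/2$. ∎

### A.6 Proof of Theorem 2

*(a)* Let $b_k=\lceil54\log(k+2)\rceil$. Run $A_{2^k}$ with independent seeds on the first $b_k$ blocks of length $2^k$, and apply $\mathrm{Maj}$ to the empirical law of the outputs. If $2^k\ge m=m_A^\circ(\theta,r)$, then (1) and Hoeffding's inequality show that this vote is farther than $3r$ from $\theta$ with probability at most $e^{-b_k/18}\le(k+2)^{-3}$.

Let $A'_n$ be the vote for the largest $k$ with $b_k2^k\le n$, or a fixed point if there is none. Since $\sum_{k\ge0}(k+2)^{-3}<1/3$, we get $m_{A'}(\theta,3r)\le Cm\log\log(m+16)$. Apply Theorem 1(a) to $A'$ at resolution $3r$.

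*(b)* Take $\Theta=\{0\}\cup\{2^{-k}:k\ge1\}$ with the discrete metric, and let $Z\sim N(\theta,1)$. The algorithm outputs $0$ if the sample mean is at most $2/\sqrt n$. Otherwise it outputs a nearest nonzero concept.

The sample mean is within $2/\sqrt n$ of $\theta$ with probability at least $3/4$. Hence $m_A^\circ(0)=1$ and $m_A^\circ(2^{-k})\le100\cdot4^k$. Also $m_A^\circ(2^{-k})\to\infty$, because for fixed $n$ and large $k$ the output is $0$ with probability above $1/2$.

A prior with finite demands has full support. Since its masses are summable, $\pi(2^{-k})\le1/k$ for infinitely many $k$. For these $k$, inequality (6) with $K(2^{-k},0)=4^{-k}/2$ gives

$$n_\pi(2^{-k},1/8)\ge4^k\log\big(k\,\pi(0)\big).$$

The right side is at least $\frac124^k\log k$ for large $k$, which proves the claim. ∎

### A.7 Proof of Theorem 3

Take $r<1/400$, so that $\bar d=d$. We first show that $Hw\le w/2$.

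Fix $\theta\in\Theta_A$, work under $\mathbb P_\theta$, and keep the notation of Appendix A.3. Call level $k$ *captured* if $G_{\theta'}$ occurs for some $\theta'\ne\theta$ with $k(\theta')=k$. This $\theta'$ is unique, since the values of $\hat e_k$ at two distinct concepts sum to at least $1$. It satisfies $w(\theta')\le\gamma^{-2}e^{\lambda\hat V_k}$. Therefore

$$(Hw)(\theta)\le\gamma^{-4}\,\mathbb E\sum_{k\text{ captured}}e^{\lambda\hat V_k}. \tag{7}$$

Let $\bar\ell_j=M^{-1}\sum_\alpha\ell_j^{(\alpha)}$. Consecutive captured levels $k<k'$ belong to different concepts, so the triangle inequality gives $\sum_{k<j\le k'}\bar\ell_j\ge1-4\kappa=3/4$. If $k$ is the last captured level, then $\hat e_k(\theta)\ge14\kappa$, and Lemma 1(3) gives $\sum_{j>k}\bar\ell_j\ge3/4$. Thus every nonnegative nondecreasing sequence $(a_k)$ satisfies

$$\sum_{k\text{ captured}}a_k\le\frac43\sum_{j\ge1}a_{j-1}\bar\ell_j. \tag{8}$$

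For the levels below $k_0$, take $a_k=e^{\lambda\min\{V_k,V-11\kappa\}}$. Since $11\kappa+1/\lambda\le3/4$,

$$\mathbb E\sum_{k<k_0\text{ captured}}e^{\lambda V_k}\le\frac43\int_0^Ve^{\lambda\min\{x,V-11\kappa\}}dx\le\gamma^{11}w .$$

For the remaining levels, take $a_k=\mathbf 1\{k\ge k_0\}$. By (5), (8) and the symmetry of the streams, the expected number of captured levels $k\ge k_0$ is at most

$$\frac43\mathbb E\big[U_1\mathbf 1\{\hat U>12\kappa\}\big]\le\frac43\,\mathbb EU_1\cdot\mathbb P\Big(\sum_{\alpha\ge2}\min\{U_\alpha,1\}>12\kappa M-1\Big)\le e^{-2(\kappa M-1)^2/M}\le e^{-t}.$$

When $\xi_k\le\kappa$ we have $e^{\lambda\hat V_k}\le\gamma^{-1}e^{\lambda V_k}$, and (3) covers the other case. So the expectation in (7) is at most

$$\gamma^{10}w+\gamma^{-1}(\gamma^{11}+e^{-t})w\le3\gamma^{10}w .$$

Hence $Hw\le3\gamma^6w\le w/2$. It follows that $\sum\pi w\le2\sum\mu w$, so $\pi$ has finite mass.

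The equation $\pi=\mu+\pi H$ implies $\pi(\theta)>0$ and

$$\sum_{\theta'\ne\theta}\pi(\theta')\,\mathbb P_{\theta'}(G_\theta)\le\gamma^2\pi(\theta).$$

Under $\mathbb P_\theta$, the process

$$O_n=\mathbf 1_{G_\theta}\sum_{\theta'\ne\theta}\frac{\pi(\theta')L_n(\theta')}{\pi(\theta)L_n(\theta)},\qquad n\ge n_{k(\theta)},$$

is therefore a nonnegative supermartingale with initial mean at most $\gamma^2$. It ever exceeds $\gamma$ with probability at most $\gamma$. On $G_\theta$ it bounds the posterior mass of the competitors. With (2), we conclude that $\mathcal R_\pi(\theta)\le4\gamma\le\delta$. ∎

### A.8 Proofs of Propositions 1 and 2

*Proposition 1.* Take the Bernoulli laws with means $1/3$ and $2/3$. The algorithm chooses the more likely concept after one observation and never changes, so $m_A\equiv1$. Likelihood ratios lie in $[2^{-n},2^n]$. The concept with the larger prior mass therefore always has posterior mass at least $2^{-n-1}$. The other concept has the claimed demand. ∎

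*Proposition 2.* Let $J=n+1$ and $r_j=(2\Lambda)^{j-J-1}$. Arrange the concepts $a_1,\dots,a_J,b_1,\dots,b_J$ on a cycle in this order. Define an ultrametric by

$$d(a_i,a_j)=d(b_i,b_j)=r_{\max\{i,j\}}\quad(i\ne j),\qquad d(a_i,b_j)=1=r_{J+1}.$$

An instruction consists of a bit and an independent tag. The bit has mean $2/3$ under each $a_j$ and mean $1/3$ under each $b_j$. The tag equals each of the two cycle edges at the true concept with probability $1/(4n)$, and is blank otherwise.

The algorithm outputs $a_1$ forever if the first bit is $1$, and $b_1$ forever otherwise. Then $m_A(a_j,r_j)=m_A(b_j,r_j)=1$.

Suppose that some prior has $n_\pi(\theta,\Lambda r_j,1/25)\le n$ for every $j$ and every $\theta\in\{a_j,b_j\}$. Let $\theta^+$ be the successor of $\theta$ on the cycle. Its distance from $\theta$ is $r_{j+1}>\Lambda r_j$.

Under $\mathbb P_\theta$, consider the event that exactly one of the first $n$ tags is not blank and that it is the edge $\{\theta,\theta^+\}$. Its probability is $\frac14(1-\frac1{2n})^{n-1}\ge\frac18$. On this event only $\theta$ and $\theta^+$ have positive likelihood, so $\pi(\theta)>0$. Moreover, $L_n(\theta^+)/L_n(\theta)\ge\rho$, where $\rho=1$ within either half of the cycle and $\rho=2^{-n}$ on the two crossing edges.

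If $\rho\,\pi(\theta^+)>\pi(\theta)/2$, then $\theta^+$ has posterior mass above $1/3$ on this event. The expected loss is then at least $1/24$, a contradiction. Hence $\pi(\theta^+)\le\pi(\theta)/(2\rho)$ on every edge. Multiplying around the cycle gives $1\le2^{2n-2J}=1/4$, which is impossible. ∎
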